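\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\Fd}{F_{\downarrow}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{Tight Lower Bounds for Adaptive Selection\\ with Low-Sensitivity Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who reuses a dataset may ask which of $d$ candidates has the best population score, and then choose the next candidates after seeing the answer. Suppose the scores are arbitrary functions of all $n$ i.i.d.\ samples, with sensitivity $1/n$. The exponential mechanism answers each of $k$ such queries to within $\alpha$, with probability $9/10$, when $n=O(\sqrt k\log d/\alpha^2)$. It does so by being differentially private, which the problem does not require.

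We prove that, over large universes and for $k\ge2$ and $\alpha$ below an absolute constant, every mechanism needs $\Omega(\sqrt k\log d/\alpha^2)$ samples. Likewise, estimating $k$ adaptively chosen low-sensitivity scores takes $\Theta(\sqrt k/\alpha^2)$ samples, although $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ are known to suffice for statistical queries. When $\alpha$ is at most inverse polylogarithmic in $nk$, our bounds persist up to a factor of $O(\log^6(2nk))$ even if $k$ queries are asked at once and just one further query depends on the answers. For statistical queries, that task needs only $O(\log(kd)/\alpha^2)$ samples.

The proofs use secret sharing to show that a mechanism which can answer one more low-sensitivity query must have prevented the analyst from overfitting its sample. The bound for one adaptive query also uses a new fingerprinting construction that cannot be evaded by sacrificing a small subsample.
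\end{abstract}

\section{Introduction}

Steinke and Ullman~\cite{SU17} proved that privately selecting $k$ good items out of $d\gg k$ takes $\Omega(\sqrt k\log d)$ samples. One of the main uses of private selection has nothing to do with confidential data. It prevents false discovery when a sample is used for a sequence of analyses, each chosen in light of the earlier results~\cite{DFHPRR15,BNSSSU16}. In that application privacy is only a tool, so a lower bound for private algorithms leaves open whether some other tool is cheaper. We show that, for general low-sensitivity scores, none is.

We work in the model of Bassily, Nissim, Smith, Steinke, Stemmer, and Ullman~\cite{BNSSSU16}. A mechanism holds $n$ independent samples from an unknown population $\cP$ on a universe $\cX$. A \emph{score} is a function $f:\cX^n\to\mathbb R$ that changes by at most $1/n$ when one argument changes. Its population value $f(\cP)$ is its expectation on $n$ fresh samples. Averages of $[0,1]$-valued functions, known as \emph{statistical queries}, are scores. So are nonlinear quantities such as the best training accuracy achievable in a hypothesis class. A \emph{selection query} lists $d$ scores and asks for one whose population value is within $\alpha$ of the largest. An \emph{estimation query} asks for $f(\cP)\pm\alpha$.

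Differential privacy answers $k$ adaptive estimation queries with $\tilde O(\sqrt k/\alpha^2)$ samples, and $k$ adaptive selection queries with $\tilde O(\sqrt k\log d/\alpha^2)$ samples~\cite{BNSSSU16}. The best lower bound we know of for unrestricted mechanisms combines $\Omega(\sqrt k/\alpha)$, from~\cite{HU14,SU15}, with the non-adaptive sampling bound. For statistical queries this gap was recently closed in favor of the lower bound: Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu, and Zhou~\cite[Theorem 5.2]{GLL26} estimate $k$ of them with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. For general scores it closes the other way.

\begin{thm}[Informal version of Proposition~\ref{prop:upper} and Corollary~\ref{cor:full}]\label{thm:intro1}
Let $k,d\ge2$ and $\alpha\le1/40$. Suppose that each answer must be $\alpha$-accurate with probability $9/10$. Over large universes, the sample complexity of $k$ adaptive selection queries is
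$$n=\Theta\!\left(\frac{\sqrt k\,\log d}{\alpha^2}\right),$$
and that of $k$ adaptive estimation queries is $\Theta(\sqrt k/\alpha^2)$.
\end{thm}

The lower bounds assume nothing about how the mechanism works. It need not be private or efficient, its answers need not be close to the empirical values, and it receives a complete description of every query.

\subsubsection*{A Single Adaptive Query}

Without adaptivity, $k$ selection queries need only $O(\log(kd)/\alpha^2)$ samples, by McDiarmid's inequality. For statistical queries, a second round at most doubles this number, because each round can be given its own half of the data. Our second result says that, for general scores, nearly the whole cost of adaptivity is incurred by the first adaptive query.

\begin{thm}[Informal version of Corollary~\ref{cor:two}]\label{thm:intro2}
Suppose a mechanism answers $k$ selection queries that are asked together, followed by one that depends on the answers. Suppose each answer is $\alpha$-accurate with probability $9/10$, where $\alpha\le c/\log^3(2nk)$ for a small constant $c$. Then, over large universes,
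$$n=\Omega\!\left(\frac{\sqrt k\,\log d}{\alpha^2\log^6(2nk)}\right).$$
The same holds for estimation queries, without the factor $\log d$.
\end{thm}

For example, take $d=2$ and $\alpha=1/\log^4k$. Two rounds of statistical queries then need $\mathrm{polylog}\,k$ samples, and two rounds of low-sensitivity queries need $\tilde\Theta(\sqrt k)$.

\paragraph{Scope of the Lower Bounds.}
Three features of the model matter. First, as in~\cite{BNSSSU16}, a score has as many arguments as the mechanism has samples. Theorems~\ref{thm:intro1} and~\ref{thm:intro2} do not cover a mechanism that holds $2n$ samples for scores with $n$ arguments, and Theorem~\ref{thm:intro2} would be false for one. Second, as in~\cite{HU14,SU15}, the analyst knows $\cP$. Third, the universe is large. Records of $\mathrm{poly}(k,d,\log(n/\alpha))$ bits suffice for Theorem~\ref{thm:intro1}. Our proof of Theorem~\ref{thm:intro2} uses far longer records and an inefficient analyst.

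The lower bounds also apply if all answers must be accurate simultaneously. The known upper bounds for that requirement have additional logarithmic factors.

\subsection{Techniques}

A mechanism \emph{generalizes post hoc} if, after interacting with it, the analyst cannot name a statistic whose values on the sample and on the population are far apart~\cite{CLNRW16,USNSS18}. This is the property through which privacy prevents false discovery. It looks stronger than necessary, since a mechanism could let its sample be overfitted and then correct the resulting bias. Our main theorem rules this out.

\begin{thm}[Accuracy implies post hoc generalization]\label{thm:main}
Fix $n,\alpha,\beta$ and a schedule of queries. Suppose that over every finite universe there is a mechanism with $n$ samples that is $(\alpha,\beta)$-accurate for this schedule followed by one more selection query. Then over every finite universe there is a mechanism with $n$ samples that is $(\alpha,\beta)$-accurate for the schedule and has the following property. For every population $\cP$ and every analyst who ends the interaction by naming a symmetric score $F$, the sample $X$ satisfies
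$$\Pr\left[F(X)\le F(\cP)-\alpha-\tfrac1n\right]\le2\beta .$$
\end{thm}

Here $(\alpha,\beta)$-accuracy means that each answer has error at most $\alpha$ except with probability $\beta$; see Section~\ref{sec:model}. Deviations in the other direction are covered by naming $-F$.

\subsubsection*{Overview of the Analysis}

Suppose that the analyst has found a set of individuals who make up half of the population, but less than a $\frac12-\alpha$ fraction of the sample. It draws a secret bit and gives one share to each member of the set, with a threshold of $(\frac12-\alpha)n$. A typical sample can reconstruct the bit with $\alpha n$ shares to spare. There is therefore room for a score that depends on the bit by $\alpha$ on typical samples, and fades to zero as the spare shares are removed. The mechanism's own sample is below the threshold, so it can only guess the bit. Theorem~\ref{thm:main} is this argument for a general access structure.

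It remains to force overfitting. Here we use the idea of~\cite{SU17}. With $d$ candidates, the analyst can draw their qualities from a prior whose tail decays at rate $b\approx\log d/\alpha$, and still expect one of them to stand out. Selecting such a candidate creates a correlation of about $b$ with the noise in the sample. Summing over $k$ rounds and normalizing gives a statistic with bias about $\sqrt k\,b/n$. By Theorem~\ref{thm:main} the bias is $O(\alpha)$, and Theorem~\ref{thm:intro1} follows.

The mechanism may try to put all of this correlation on a few individuals, for instance by using only a small subsample. An interactive analyst can respond by dropping those individuals from later queries. In Theorem~\ref{thm:intro2} there are no later queries, so we need a different construction. Each query partitions the population into cells of logarithmic size. Noise is attached to cells, and can be read only if the whole cell is in the sample. No small set of individuals contains many cells, so the correlation has to involve many individuals.

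Signed cancellations could hide this from a test that looks at one individual at a time. We instead test whether a whole set is plausible as the set of individuals \emph{missing} from the sample. If fresh samples were typically close to passing the test, then a few plausible sets would together meet almost every cell. A telescoping sum would then show that the total correlation is too small.

\subsection{Relationship to Previous Lower Bounds and Attacks}

Hardt and Ullman~\cite{HU14} and Steinke and Ullman~\cite{SU15} brought fingerprinting codes~\cite{BS98,Tar08} to adaptive data analysis, following their use in privacy~\cite{BUV14}. We take from them the use of one-time pads to hide a query outside the sample, and the removal of individuals once they have been traced.

Several lower bounds with a stronger dependence on $\alpha$ place an extra requirement on the mechanism. Wang, Lei, and Fienberg~\cite{WLF16} consider restricted mechanisms in a Gaussian model. Lyu and Talwar~\cite{LT25} require accuracy on the sample as well as on the population. Closest to us, Ullman, Smith, Nissim, Stemmer, and Steinke~\cite{USNSS18} prove an $\Omega(\sqrt k/\alpha^2)$ bound for mechanisms that generalize post hoc. Theorem~\ref{thm:main} removes that hypothesis for low-sensitivity queries. Given Theorem~\ref{thm:main}, the attack in Section~\ref{sec:full} is a version of theirs, combined with a steep prior as in~\cite{SU17} to gain the factor $\log d$.

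Livni~\cite{Liv22} proves an $\Omega(\sqrt r/\alpha^2)$ bound for $r$ rounds that each contain a large batch of statistical queries. That bound grows with the number of rounds, whereas Theorem~\ref{thm:intro2} has two rounds. Non-interactive tracing attacks on means~\cite{DSSUV15} are limited by the subsampling defense described above. Elder~\cite{Eld16} uses error-correcting codes to defeat specific Bayesian mechanisms, which is related in spirit to our use of secret sharing.

\section{Preliminaries}

\subsection{Notational Conventions}

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. Superscripts index the candidates in a query. Subscripts index queries, samples, and individuals. The symmetric difference of two sets is $A\triangle B$. Two datasets are \emph{neighbors} if they differ in at most one entry. A function of a dataset is \emph{symmetric} if it does not depend on the order of the entries.

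\subsection{Adaptive Data Analysis}\label{sec:model}

Let $\cX$ be finite. A \emph{score} is a function $f:\cX^n\to\mathbb R$ with $|f(x)-f(x')|\le1/n$ for all neighbors $x,x'$. We write $f(\cP)=\E_{X\sim\cP^n}[f(X)]$. A score is \emph{statistical} if $f(x)=\frac1n\sum_i\phi(x_i)$, where $\phi$ takes values in an interval of length $1$.

A \emph{selection query} is a list of $d\ge2$ scores $f^1,\dots,f^d$. The error of an answer $J\in[d]$ is $\max_jf^j(\cP)-f^J(\cP)$. An \emph{estimation query} is a single score $f$. The error of an answer $a\in\mathbb R$ is $|a-f(\cP)|$.

The mechanism is given $X\sim\cP^n$ but not $\cP$. The analyst is given $\cP$ but not $X$. Both are randomized and computationally unbounded. A \emph{schedule} specifies how many queries the analyst submits in each round. The answers to a round are returned before the next round is chosen.

\begin{defn}[Accuracy]
A mechanism is \emph{$(\alpha,\beta)$-accurate} for a schedule if, for every population, every analyst, and every $t$, the answer to the $t$-th query has error at most $\alpha$ with probability at least $1-\beta$. We say that \emph{$n$ samples suffice} for the schedule at accuracy $\alpha$ if an $(\alpha,1/10)$-accurate mechanism with $n$ samples exists over every finite universe.
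\end{defn}

A guarantee that holds for every population and analyst also holds when the two are drawn jointly at random. We use this without further comment.

\subsection{Secret Sharing}

\begin{lem}[\cite{ISN87}]\label{lem:share}
Let $\cU$ be a finite set of participants, and let some nonempty subsets of $\cU$ be called \emph{qualified}. For some $\ell$, there is a randomized map from a bit $S$ to one share in $\{0,1\}^\ell$ per participant, with two properties.
\begin{enumerate}
\item Every qualified set has a reconstruction function that returns $S$ when applied to its shares.
\item If a set has no qualified subset, then the joint distribution of its shares does not depend on $S$.
\end{enumerate}
\end{lem}

Indeed, independently for each qualified set, one can give its members uniformly random bits with parity $S$. Reconstruction functions are defined on all strings, whether or not they are correct shares.

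\subsection{Laplace Distributions}

The distribution $\Lap(b)$ has density $\frac b2e^{-b|\theta|}$. If $\Xi\sim\Lap(1)$, then
$$\mu(\theta):=\E[\sgn(\theta+\Xi)]=\sgn(\theta)\bigl(1-e^{-|\theta|}\bigr).$$
In particular, $\mu(\theta)\ge3\theta/4$ for $\theta\in[0,1/2]$. We need one anti-concentration bound.

\begin{lem}\label{lem:anti}
Let $d\ge2$, $h=\lfloor d/2\rfloor$, and $x>0$. If $\Theta^1,\dots,\Theta^h$ are independent draws from $\Lap(\frac{\log d}{100x})$, then $\Pr[\max_j|\Theta^j|<x]\le0.011$.
\end{lem}

\begin{proof}
The probability is $(1-d^{-1/100})^h\le(\frac{\log d}{100})^h$. This is at most $0.011$ for $d\le3$, and at most $0.01$ for $4\le d\le e^{10}$. For larger $d$, the probability is at most $\exp(-d^{0.99}/3)$.
\end{proof}

\section{Two Consequences of Accuracy}

We prove that an accurate mechanism must limit overfitting (Theorem~\ref{thm:main}), and that it must correlate its answers with the noise in its sample (Lemma~\ref{lem:corr}). Section~\ref{sec:using} plays these facts against each other.

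\subsection{Upper Bound via Secret Sharing (Theorem~\ref{thm:main})}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\cX$. Let the participants be $\cU=\cX\times[n^2]$, and call the second component of a participant its \emph{tag}. Take $\ell$ large enough for Lemma~\ref{lem:share} to apply to every choice of qualified sets. Let $M$ be the assumed mechanism over $\cX^*=\cU\times\{0,1\}^\ell$.

Given a population $\cP$ on $\cX$ and a table of keys $K:\cU\to\{0,1\}^\ell$, define a population $\cP_K$ on $\cX^*$ as follows. Form a participant $z$ from a draw from $\cP$ and a uniform tag, and output the record $(z,K(z))$.

The mechanism $M'$ over $\cX$ draws a uniform table $K$, attaches tags and keys to its sample, and runs $M$. It forwards each query as a function of the $\cX$-components alone. For fixed $K$ this is a run of $M$ on $\cP_K$, with the same population values. Hence $M'$ is $(\alpha,\beta)$-accurate.

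Now fix $\cP$ and an analyst for $M'$ who names $F$. We extend it to an analyst for $M$ who knows $K$ and asks one more query. Put $\tau=F(\cP)-\alpha-1/n$.

\medskip\noindent\emph{The last query.}
For $B\subseteq\cU$ with $|B|\le n$, let $\Fd(B)$ be the minimum of $F$ over datasets that contain the $\cX$-components of $B$, counted with multiplicity. Since $F$ is a symmetric score,
\begin{equation}\label{eq:mono}
\Fd(B)\le\Fd(B\cup\{z\})\le\Fd(B)+1/n\qquad\text{whenever }|B|<n.
\end{equation}
If $\Fd(\emptyset)>\tau$, then $F(X)\le\tau$ is impossible, and the analyst asks any query. Otherwise, call $B$ qualified if $|B|\le n$ and $\Fd(B)>\tau$. The analyst shares a uniform bit $S$ using Lemma~\ref{lem:share}. It sets $C_z=\mathrm{share}_z\oplus K(z)$ for every $z\in\cU$.

A record $(z,w)\in\cX^*$ \emph{claims} the share $C_z\oplus w$. A \emph{part} of a dataset $y\in(\cX^*)^n$ is a set of its records with distinct participants. We apply $\Fd$ and the word ``qualified'' to a part through its participants. A part \emph{supports} $s\in\{0,1\}$ if each of its qualified subsets reconstructs $s$ from the claimed shares. The empty part supports both bits. Define
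$$f^s(y)=\max\bigl\{\max\{\Fd(B)-\tau,0\}\;:\;B\text{ is a part of }y\text{ that supports }s\bigr\}.$$

Suppose one entry of $y$ is replaced. Deleting the old record from an optimal part, if it occurs there, leaves a part of the new dataset that still supports $s$. By \eqref{eq:mono}, this loses at most $1/n$. So $f^0$ and $f^1$ have sensitivity $1/n$ on all inputs, including those with incorrect keys. The last query consists of $f^0$, $f^1$, and $d-2$ copies of the zero function.

\medskip\noindent\emph{Only the answer $S$ is accurate.}
Let $Y\sim\cP_K^n$. All claimed shares are correct. A part that supports $1-S$ is therefore unqualified, and so $f^{1-S}(Y)=0$.

On the other hand, the set of all distinct records of $Y$ is a part that supports $S$. If it has $n-g$ elements, then $f^S(Y)\ge F(Y)-g/n-\tau$, where $F$ is applied to the $\cX$-components. The number $g$ is at most the number of pairs of equal tags, so $\E[g]<1/2$. Thus
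$$f^S(\cP_K)\ge F(\cP)-\tfrac1{2n}-\tau>\alpha.$$

\medskip\noindent\emph{An overfitted sample cannot learn $S$.}
Now let $K$ be uniform. Condition on the sample of $M$, the coins of $M$, the earlier interaction, and $F$. This determines whether $F(X)\le\tau$. The keys of participants outside the sample have not been used, so they are still independent and uniform.

Suppose $F(X)\le\tau$. Every set $B$ of participants in the sample has $\Fd(B)\le F(X)\le\tau$, and so is unqualified. Hence the shares of the sample are independent of $S$. All other shares are masked by uniform keys. It follows that the whole table $C$ is independent of $S$.

The last query is determined by $F$, $\tau$, and $C$. So, on this event, $M$ selects $f^S$ with probability at most $1/2$. The accuracy of $M$ now gives $\frac12\Pr[F(X)\le\tau]\le\beta$.
\end{proof}

\subsection{Lower Bound via Fingerprinting}

\subsubsection{Fingerprinting Lemma}

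The next lemma plays the role of the identity for beta priors in~\cite{SU17}. We use Laplace distributions because the resulting weights are unbiased signs.

\begin{lem}\label{lem:fp}
Let $\Theta\sim\Lap(b)$ and $\Xi_1,\dots,\Xi_v\sim\Lap(1)$ be independent, and let $Y_i=\Theta+\Xi_i$. Then
$$\E\Bigl[\sum_i\sgn(\Xi_i)\,\Big|\,Y\Bigr]=b\,\E[\sgn(\Theta)\mid Y].$$
\end{lem}

\begin{proof}
Given $Y$, the density of $\Theta$ is proportional to $g(\theta)=\exp(-b|\theta|-\sum_i|Y_i-\theta|)$. This function is absolutely continuous and vanishes at $\pm\infty$. Therefore
$$0=\int g'(\theta)\,d\theta=\int\Bigl(\sum_i\sgn(Y_i-\theta)-b\sgn(\theta)\Bigr)g(\theta)\,d\theta.$$
Dividing by $\int g$ proves the claim.
\end{proof}

\subsubsection{Using the Fingerprinting Lemma}\label{sec:template}

Both of our attacks use selection queries of the following form. Fix a parameter $\rho\ge5\alpha$, and put
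$$b=\frac{\rho\log d}{250\,\alpha},\qquad h=\lfloor d/2\rfloor.$$
Query $t\in[k]$ has a finite index set $E_t$. For $j\in[h]$ and $e\in E_t$, the analyst independently draws $\Theta_t^j\sim\Lap(b)$ and $\Xi_{t,e}^j\sim\Lap(1)$, and sets $Y_{t,e}^j=\Theta_t^j+\Xi_{t,e}^j$.

From these it builds scores $f_t^1,\dots,f_t^h$, in a way specified later. It submits these scores and their negations, repeating one if $d$ is odd. We write the selected score as $\sigma_tf_t^{J_t}$, with $\sigma_t\in\{\pm1\}$. The query is \emph{calibrated} if, for some $\rho'\ge\rho$,
$$\bigl|f_t^j(\cP)-\rho'\mu(\Theta_t^j)\bigr|\le\alpha/4\qquad\text{for all }j\in[h].$$

The mechanism will be able to read only the indices in a \emph{visible} set $V_t\subseteq E_t$. This set has size at most $n$ and is independent of $(\Theta_t,\Xi_t)$. Define the \emph{weights} and their visible total by
$$W_{t,e}=\sigma_t\sgn\bigl(\Xi_{t,e}^{J_t}\bigr),\qquad G_t=\sum_{e\in V_t}W_{t,e}.$$
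The analyst can compute every weight, although it does not know $V_t$.

\begin{lem}\label{lem:corr}
Suppose that each query is calibrated with probability at least $0.995$, and is answered with error at most $\alpha$ with probability at least $0.9$. Suppose also that there are $\sigma$-fields $\cF_1\subseteq\dots\subseteq\cF_k$ such that:
\begin{enumerate}
\item[(i)] $\cF_t$ determines $V_t$, the values $Y_{t,e}^j$ for $e\in V_t$, the answer $(J_t,\sigma_t)$, and $G_1,\dots,G_{t-1}$;
\item[(ii)] the law of $\Theta_t$ given $\cF_t$ is its law given only $V_t$ and those values $Y_{t,e}^j$.
\end{enumerate}
If $n\log d\le10^{-5}kb^2$, then $\Pr[\sum_tG_t\ge kb/8]\ge2/3$.
\end{lem}

\begin{proof}
Let $x=2.5\alpha/\rho\le1/2$. By Lemma~\ref{lem:anti}, $\max_j|\Theta_t^j|\ge x$ except with probability $0.011$. If the query is also calibrated, then its best candidate has population value at least $\frac34\rho x-\frac\alpha4=\frac{13}8\alpha$. An accurate answer then has value at least $\frac58\alpha$. By calibration, this forces $\sigma_t\Theta_t^{J_t}>0$. Hence
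$$\Pr\bigl[\sigma_t\sgn(\Theta_t^{J_t})\ne1\bigr]\le0.011+0.005+0.1=0.116 .$$

By (i), (ii), and Lemma~\ref{lem:fp},
$$\Lambda:=\sum_t\E[G_t\mid\cF_t]=b\sum_t\E\bigl[\sigma_t\sgn(\Theta_t^{J_t})\mid\cF_t\bigr].$$
So $kb-\Lambda$ is nonnegative and has mean at most $0.232\,kb$. Markov's inequality gives $\Pr[\Lambda<kb/4]\le0.31$.

Next, given $V_t$, each $U^j=\sum_{e\in V_t}\sgn(\Xi_{t,e}^j)$ is a sum of at most $n$ independent uniform signs. It therefore satisfies $\E[\exp((U^j)^2/4n)]\le\sqrt2$. By Jensen's inequality,
$$\E[G_t^2]\le\E\bigl[\max_j(U^j)^2\bigr]\le4n\log(\sqrt2h)\le4n\log d.$$
By (i), the differences $G_t-\E[G_t\mid\cF_t]$ are orthogonal. Chebyshev's inequality gives
$$\Pr\Bigl[\bigl|\textstyle\sum_tG_t-\Lambda\bigr|>kb/8\Bigr]\le\frac{256\,n\log d}{kb^2}<0.003 .$$
The two failure probabilities add up to less than $1/3$.
\end{proof}

\section{Using the Two Bounds}\label{sec:using}

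\subsection{Application to Fully Adaptive Selection}\label{sec:full}

For comparison, we begin with the upper bound. It is essentially due to~\cite{BNSSSU16}. Appendix~\ref{app:upper} includes a proof, to confirm that there are no hidden logarithms.

\begin{prop}\label{prop:upper}
Over every finite universe, the exponential mechanism answers $k$ adaptive selection queries with expected error at most $2(\sqrt k\log d/n)^{1/2}$ each. The Gaussian mechanism answers $k$ adaptive estimation queries with expected error at most $(2\sqrt k/n)^{1/2}$ each.
\end{prop}

By Markov's inequality, $O(\sqrt k\log d/\alpha^2)$ and $O(\sqrt k/\alpha^2)$ samples suffice, respectively.

\begin{cor}\label{cor:full}
There is an absolute constant $c_1>0$ such that the following holds for all $k,d\ge2$ and $\alpha\in(0,1/20]$. If $n$ samples suffice for $k$ adaptive selection queries at accuracy $\alpha$, then $n\ge c_1\sqrt k\log d/\alpha^2$. For estimation queries and $\alpha\le1/40$, the conclusion is $n=\Omega(\sqrt k/\alpha^2)$.
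\end{cor}

\begin{proof}
An estimate of the score $(f^1-f^2)/2$ with error $\alpha$ yields a selection between $f^1$ and $f^2$ with error at most $2\alpha$. So it is enough to treat selection. Shifting $k$ by one, suppose that $n$ samples suffice for $k+1$ queries, where $k\ge1$ and
$$n\le c\sqrt k\log d/\alpha^2$$
for a small absolute constant $c$. We attack the mechanism for $k$ queries given by Theorem~\ref{thm:main}.

\medskip\noindent\emph{The attack.}
Let $N$ be large, and let $\cX=[N]\times\{\pm1\}^{k\times h}$. Give each individual $u\in[N]$ an independent uniform pad $\Pi_u$. The population is uniform on the $N$ records $(u,\Pi_u)$. Let $I\subseteq[N]$ be the set of individuals in the sample.

We follow Section~\ref{sec:template} with $E_t=[N]$ and $\rho=1/4$, so that $b=\log d/(1000\alpha)$. Put $R=\lceil2\sqrt k\rceil\le3\sqrt k$. The analyst keeps a counter $D_u$ for each individual, initially $0$. In round $t$, the \emph{active} set is $A_t=\{u:|D_u|<R\}$. Let
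$$C_{t,u}^j=\begin{cases}\sgn(Y_{t,u}^j)\,\Pi_{u,t}^j&\text{if }u\in A_t,\\0&\text{otherwise.}\end{cases}$$
The score $f_t^j$ is the average of $\frac12C_{t,u}^j\pi_t^j$ over the input records $(u,\pi)$. After receiving the answer, the analyst adds $W_{t,u}$ to $D_u$ for every $u\in A_t$. At the end it names
$$F\bigl((u_1,\pi_1),\dots,(u_n,\pi_n)\bigr)=-\frac1{2Rn}\sum_{i\in[n]}D_{u_i}.$$
Since $|D_u|\le R$, this is a statistical score, and in particular it is symmetric.

\medskip\noindent\emph{The hypotheses of Lemma~\ref{lem:corr}.}
Take $V_t=A_t\cap I$. Let $\cF_t$ be generated by the sample, the mechanism's coins, the variables $\Theta,\Xi$ of earlier rounds, the ciphertexts $C$ up to round $t$, and the values $Y_{t,u}^j$ for $u\in V_t$. Condition (i) is immediate. The ciphertexts of active individuals outside $I$ are masked by pad bits that appear nowhere else, which gives (ii).

For the same reason, $(\Xi_{t,u})_{u\notin I}$ is independent of $\cF_t$, given $I$. So, given $I$, the counters of individuals outside $I$ are independent simple random walks stopped at $\pm R$. Each has mean zero. By Kolmogorov's inequality, each stops within $k$ steps with probability at most $k/R^2\le1/4$.

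By Hoeffding's inequality and a birthday bound, we can therefore choose $N=\mathrm{poly}(n,k,d,1/\alpha)$, independently of the mechanism, so that the following hold together with probability $0.995$:
\begin{itemize}
\item the sample consists of $n$ distinct individuals;
\item $|A_t|\ge N/2$ for all $t$, and $F(\cP)\ge-\alpha$;
\item for all $t$ and $j$, the value $f_t^j(\cP)=\frac1{2N}\sum_{u\in A_t}\sgn(Y_{t,u}^j)$ is within $\alpha/4$ of $\frac{|A_t|}{2N}\mu(\Theta_t^j)$.
\end{itemize}
On this event every query is calibrated. Finally, $n\log d\le10^{-5}kb^2$ if $c\le10^{-11}$.

\medskip\noindent\emph{Putting it together.}
By Lemma~\ref{lem:corr}, with probability more than $0.6$ we have both $F(\cP)\ge-\alpha$ and
$$F(X)=-\frac1{2Rn}\sum_tG_t\le-\gamma,\qquad\text{where }\gamma=\frac{\sqrt k\log d}{48000\,\alpha n}.$$
Our assumption on $n$ gives $\gamma\ge\alpha/(48000c)$. It also gives $(48000\,n\gamma)^2\ge(\log2)/c$. For small $c$ we thus have $\gamma\ge4\alpha$ and $\gamma\ge2/n$, so $\gamma\ge2\alpha+1/n$.

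Hence $F(X)\le F(\cP)-\alpha-1/n$ with probability more than $0.6$. Theorem~\ref{thm:main} bounds this probability by $0.2$, a contradiction.
\end{proof}

For this $F$, a set of at most $n$ participants is qualified exactly when the sum of the integers $R-D_u\in[0,2R]$ over the set exceeds a threshold. We can therefore replace Lemma~\ref{lem:share} by Shamir's threshold scheme~\cite{Sha79}, with at most $2R$ shares per participant. This gives the record length stated in the introduction.

\subsection{Application to a Single Adaptive Query}

\begin{cor}\label{cor:two}
There is an absolute constant $c_2>0$ such that the following holds. Let $k\ge1$, $d\ge2$, $L=\log(2nk)$, and $0<\alpha\le c_2/L^3$. Suppose that $n$ samples suffice, at accuracy $\alpha$, for one round of $k$ selection queries followed by one more selection query. Then
$$n=\Omega\!\left(\frac{\sqrt k\,\log d}{\alpha^2L^6}\right).$$
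For estimation queries, the conclusion is $n=\Omega(\sqrt k/(\alpha^2L^6))$.
\end{cor}

The estimation bound follows from the case $d=2$ as before, after halving $c_2$. The rest of this section proves the selection bound.

A mechanism for this schedule can answer two adaptive queries. So Corollary~\ref{cor:full} gives
\begin{equation}\label{eq:base}
\alpha^2n\ge c_1\log d .
\end{equation}
By choosing $c_2$ small, we may therefore assume that $n/L^6$ exceeds any desired constant. The same is then true of $n$ and $L$, and we have $1/n\le\alpha$.

\subsubsection{The Attack}

Let $\lambda=\lceil\log_2(4kn^2)\rceil=\Theta(L)$. Let $N$ be the largest multiple of $\lambda$ that is at most $n/\log(2\lambda)$, so that $N\ge n/(2\log(2\lambda))$. We use the same universe, pads, and population as in Section~\ref{sec:full}, with this value of $N$.

The population is now smaller than the sample. For a dataset $y$, let $Z(y)\subseteq[N]$ be its \emph{missing set}, consisting of the individuals that do not occur in $y$. A given individual is missing from $n$ samples with probability $q=(1-1/N)^n$. Since $e^{-n/(N-1)}\le q\le e^{-n/N}$ and $n/L^6$ is large,
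\begin{equation}\label{eq:q}
\frac1{4\lambda}\le q\le\frac1{2\lambda}.
\end{equation}

\begin{lem}\label{lem:partitions}
There are partitions $E_1,\dots,E_k$ of $[N]$ into cells of size $\lambda$ such that every set of $s\le N/2$ individuals contains at most $s$ cells in total.
\end{lem}

\begin{proof}
Choose the partitions independently, by cutting random permutations into blocks. Any $s$ specified cells lie in a specified set of size $s\le N/2$ with probability at most $2^{-\lambda s}$. So the statement fails with probability at most $\sum_{s\ge1}N^s(kN)^s2^{-\lambda s}\le\sum_{s\ge1}4^{-s}<1$.
\end{proof}

Fix such partitions, and use them as the index sets in Section~\ref{sec:template}. For $e\in E_t$, let
$$C_{t,e}^j=\sgn(Y_{t,e}^j)\prod_{u\in e}\Pi_{u,t}^j .$$
For a dataset $y$ and an individual $u\notin Z(y)$, let $\pi_u$ be the pad in the first record of $y$ that belongs to $u$. Define
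$$f_t^j(y)=\frac1{4n}\sum_{e\in E_t\,:\,e\cap Z(y)=\emptyset}C_{t,e}^j\prod_{u\in e}\pi_{u,t}^j .$$
Replacing one record affects at most two cells, and changes the contribution of each by at most $2$. So $f_t^j$ is a score. The analyst submits all $k$ queries together to the mechanism given by Theorem~\ref{thm:main}.

Let $V_t$ consist of the cells of $E_t$ that are disjoint from $Z(X)$. Let $\kappa$ be the probability that a given cell is disjoint from the missing set of $n$ samples. By \eqref{eq:q}, $\kappa\ge1-\lambda q\ge1/2$. We take
\begin{equation}\label{eq:rho}
\rho=\frac{\kappa N}{4n\lambda}\ge\frac1{16\lambda\log(2\lambda)},\qquad\text{so that}\qquad b=\Omega\!\left(\frac{\log d}{\alpha L^{3/2}}\right).
\end{equation}
The requirement $\rho\ge5\alpha$ holds for small $c_2$.

We now check the hypotheses of Lemma~\ref{lem:corr}. The population value is $f_t^j(\cP)=\frac\kappa{4n}\sum_{e\in E_t}\sgn(Y_{t,e}^j)$, which has mean $\rho\mu(\Theta_t^j)$ given $\Theta_t^j$. By Hoeffding's inequality and \eqref{eq:base}, a query fails to be calibrated with probability at most
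$$d\,e^{-\alpha^2n\lambda/2}\le d^{\,1-c_1\lambda/2}\le0.005 .$$

Let $\cF_t$ be generated by the sample, the mechanism's coins, all ciphertexts, the values $Y$ on all visible cells, and the variables $\Theta,\Xi$ of queries $1,\dots,t-1$. Condition (i) is immediate. Each ciphertext of an invisible cell is masked by a pad bit of a missing individual, and that bit appears nowhere else. Since different queries use independent variables $\Theta,\Xi$, this gives (ii). It also gives the following fact.
\begin{equation}\label{eq:invisible}
\parbox{0.84\textwidth}{Given the sample and all answers, the weights $W_{t,e}$ of the cells that meet $Z(X)$ are independent uniform signs.}
\end{equation}

\subsubsection{Plausible Missing Sets}

We turn \eqref{eq:invisible} into a test that the analyst can apply to any candidate for the missing set. For $Z,T\subseteq[N]$, define
$$Q(Z,T)=\sum_{t\in[k]}\ \sum_{e\in E_t\,:\,e\cap Z\ne\emptyset,\ e\cap T=\emptyset}W_{t,e}.$$
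Put $\Gamma=\sqrt{8k\log n}$ and $m=\lceil8\lambda\log n\rceil$. Call a pair $(Z,T')$ \emph{quiet} if
$$|Q(Z,T)|\le\Gamma\bigl(\sqrt N+|T\triangle T'|\bigr)\qquad\text{for every }T\subseteq[N].$$

Let $Z'_1,\dots,Z'_m$ be the missing sets of $m$ fresh, independent datasets of $n$ samples each. Let $T'_i=Z'_1\cup\dots\cup Z'_i$, with $T'_0=\emptyset$. For fixed weights, call $Z$ \emph{plausible} if
$$\sum_{i=0}^{m-1}\Pr\bigl[(Z,T'_i)\text{ is not quiet}\bigr]\le\frac1{10m},$$
where the probabilities are over the fresh datasets only. The empty set is plausible. The analyst names
$$F(y)=\frac1{2n}\min\bigl\{|Z(y)\triangle Z|:Z\text{ is plausible}\bigr\}.$$
Replacing a record changes $Z(y)$ in at most two elements, so $F$ is a symmetric score.

\begin{lem}\label{lem:sound}
With probability at least $0.99$, the set $Z(X)$ is plausible, and hence $F(X)=0$.
\end{lem}

\begin{proof}
Condition on the sample and the answers. Write $Z=Z(X)$, and fix any $T'$. By \eqref{eq:invisible}, $Q(Z,T')$ is a sum of at most $kN$ independent uniform signs. Its absolute value exceeds $\Gamma\sqrt N$ with probability at most $2e^{-\Gamma^2/2k}=2n^{-4}$.

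Now let $|T\triangle T'|=s\ge1$. Only cells that meet $T\triangle T'$ contribute to $Q(Z,T)-Q(Z,T')$. So this difference is a sum of at most $ks$ independent uniform signs. Its absolute value exceeds $\Gamma s$ with probability at most $2n^{-4s}$. There are at most $n^s$ such sets $T$.

A union bound shows that $(Z,T')$ fails to be quiet with probability at most $6n^{-3}$. The sum in the definition of plausibility thus has expectation at most $6mn^{-3}$. By Markov's inequality, $Z$ is implausible with probability at most $60m^2n^{-3}\le0.01$.
\end{proof}

The next lemma says that if fresh samples also come close to passing the test, then the total weight is small.

\begin{lem}\label{lem:cover}
Fix any weights $W_{t,e}\in\{\pm1\}$, and let $r=40m\alpha n$. If $F(\cP)\le2\alpha$, then
$$\sum_{t\in[k]}\sum_{e\in E_t}W_{t,e}\le m\Gamma(\sqrt N+r)+r .$$
\end{lem}

\begin{proof}
Let $Z_i$ be a plausible set closest to $Z'_i$, with ties broken by a fixed rule. Consider three events over the fresh datasets.
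\begin{enumerate}
\item $\sum_i|Z_i\triangle Z'_i|\le r$. Each term has mean $2nF(\cP)\le4\alpha n$, so this fails with probability at most $0.1$.
\item $(Z_i,T'_{i-1})$ is quiet for every $i\in[m]$. The set $Z_i$ is plausible and independent of $T'_{i-1}$, so this fails with probability at most $m\cdot\frac1{10m}=0.1$.
\item $T'_m=[N]$. By \eqref{eq:q}, this fails with probability at most $Ne^{-m/4\lambda}\le1/n\le0.1$.
\end{enumerate}
Fix an outcome in which all three hold. Let $T_i=Z_1\cup\dots\cup Z_i$, with $T_0=\emptyset$. Then $|T_i\triangle T'_i|\le r$ for every $i$. Grouping the cells by the first $Z_i$ that they meet gives
$$\sum_{t,e}W_{t,e}=\sum_{i\in[m]}Q(Z_i,T_{i-1})+\sum_{t,e\,:\,e\cap T_m=\emptyset}W_{t,e}.$$

By quietness, each of the first $m$ terms is at most $\Gamma(\sqrt N+r)$. The cells in the last sum lie in $[N]\setminus T_m=T'_m\setminus T_m$, which has at most $r$ elements. Since $m=O(L^2)$ and $\alpha\le c_2/L^3$, we have $r\le N/2$ for small $c_2$. By Lemma~\ref{lem:partitions}, the last sum has at most $r$ terms.
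\end{proof}

\subsubsection{Putting it Together}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
If $n\log d>10^{-5}kb^2$, then \eqref{eq:rho} gives $n=\Omega(k\log d/(\alpha^2L^3))$, and we are done. Otherwise, consider the following four events.
\begin{itemize}
\item The visible cells have total weight at least $kb/8$. This fails with probability at most $1/3$, by Lemma~\ref{lem:corr}.
\item The other cells have total weight at least $-10\sqrt{kn}$. This fails with probability at most $0.01$, by \eqref{eq:invisible} and Chebyshev's inequality.
\item $F(X)=0$. This fails with probability at most $0.01$, by Lemma~\ref{lem:sound}.
\item $F(X)>F(\cP)-\alpha-1/n$. This fails with probability at most $0.2$, by Theorem~\ref{thm:main}.
\end{itemize}
Some outcome satisfies all four. In that outcome $F(\cP)\le2\alpha$, so Lemma~\ref{lem:cover} gives
$$\frac{kb}8\le10\sqrt{kn}+m\Gamma(\sqrt N+r)+r .$$
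By \eqref{eq:base}, $\sqrt N\le\sqrt n=O(\alpha n)$. So the right side is
$$O(m^2\Gamma\alpha n)=O(L^{9/2}\sqrt k\,\alpha n).$$
By \eqref{eq:rho}, the left side is $\Omega(k\log d/(\alpha L^{3/2}))$. Rearranging gives $n=\Omega(\sqrt k\log d/(\alpha^2L^6))$.
\end{proof}

\appendix
\section{The Matching Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We use the stability argument of~\cite{BNSSSU16}. Fix the population and the analyst's coins, and let $T(x)$ be the transcript on dataset $x$. Suppose that $T(x)$ and $T(x')$ are within total variation distance $\varepsilon$ for all neighbors $x,x'$. We claim that every score $g_T$ chosen as a function of the transcript satisfies
\begin{equation}\label{eq:transfer}
\bigl|\E[g_{T(X)}(X)-g_{T(X)}(\cP)]\bigr|\le\varepsilon .
\end{equation}

Let $X'$ be an independent copy of $X$, and let $H_i=(X'_1,\dots,X'_i,X_{i+1},\dots,X_n)$. Put $\Delta_i(T)=g_T(H_{i-1})-g_T(H_i)$, which lies in $[-1/n,1/n]$. Let $X^{(i)}$ be $X$ with $X_i$ replaced by $X'_i$. Exchanging $X_i$ and $X'_i$ shows that $\E[\Delta_i(T(X))]=-\E[\Delta_i(T(X^{(i)}))]$. By stability, these two expectations differ by at most $2\varepsilon/n$. So each has absolute value at most $\varepsilon/n$, and summing over $i$ proves \eqref{eq:transfer}.

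For selection, output $j$ with probability proportional to $\exp(\eta nf^j(X))$~\cite{MT07}. The expected error with respect to the empirical scores is at most $\log d/(\eta n)$. For neighboring datasets, the log-likelihood ratio of one answer lies in an interval of length $2\eta$. By Hoeffding's lemma, its KL divergence is at most $\eta^2/2$. The chain rule and Pinsker's inequality give $\varepsilon\le\eta\sqrt k/2$.

Now apply \eqref{eq:transfer} to the selected score and to the score with the best population value. The expected error is at most $\log d/(\eta n)+\eta\sqrt k$. Optimizing $\eta$ gives the first claim.

For estimation, answer $a=f(X)+\mathcal N(0,\nu^2)$. The same argument gives $\varepsilon\le\sqrt k/(2n\nu)$. Applying \eqref{eq:transfer} to the score $\sgn(a-f(\cP))\cdot f$ gives $\E|a-f(\cP)|\le\nu+\sqrt k/(2n\nu)$. Optimizing $\nu$ gives the second claim.
\end{proof}

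\end{document}
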